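\documentclass[pre,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\ms}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{How modularity first splits a random cluster}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Multiresolution modularity breaks a random subgraph once the resolution exceeds a threshold, which is usually estimated by cutting the subgraph in halves. We ask whether the first cut really is a bisection. We consider random graphs with $n$ vertices and mean degree $d$, where $\log n\ll d\ll n$, whose expected degrees, divided by $d$, follow a fixed distribution with finitely many values. We determine the threshold, including its term of order $d^{-1/2}$, by a variational formula. The first cut is asymptotically a bisection if the standard deviation of the expected degrees is at most half their mean. It is not a bisection if $\av{k^{1/2}}\av{k^{3/2}}\ge\frac92\av{k}^2$. For power laws with exponent $\tau$ and a large fixed cutoff, the first cut is even when $\tau\ge4$ and uneven when $1<\tau\le5/2$. When $1<\tau\le2$ and the cutoff grows, it detaches a finite fraction of the vertices with a vanishing fraction of the total degree, and bisections underestimate the $d^{-1/2}$ term by an unbounded factor.
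\end{abstract}

\maketitle

\section{Introduction}

Community detection looks for groups of vertices that are more densely linked to each other than to the rest of a network~\cite{F10}. A common approach is to maximize the modularity of Newman and Girvan~\cite{NG}, often with the resolution parameter $\lambda$ of Reichardt and Bornholdt~\cite{RB06}. Two effects restrict the choice of $\lambda$. At low resolution small clusters are merged~\cite{FB}, and at high resolution large clusters are cut along random fluctuations. Lancichinetti and Fortunato~\cite{LF} showed that the two ranges can overlap, so that no choice is safe.

Their upper limit on $\lambda$ comes from a random subgraph $\ms$ with $M_\ms$ edges, in a network with $M$ edges. They take $\ms$ to be cut into two parts of equal total degree and use the replica estimate of Ref.~\cite{RB07} for the best such cut. This gives the splitting threshold
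\begin{equation}\label{old}
\lambda_1\approx\frac{M}{M_\ms}\Big(1-2P_*\frac{\av{\sqrt k}}{\av{k}}\Big),
\end{equation}
where $k$ is the degree and $P_*\approx0.763$ is the ground state energy of the Sherrington--Kirkpatrick (SK) model, quoted there as $0.765$. Equal parts are natural at $\lambda=M/M_\ms$, but at the threshold they are not obvious. To leading order, cuts of all sizes become profitable at the same resolution. The winner is chosen by the same fluctuations that produce the correction in Eq.~(\ref{old}). So, does a random cluster first break in halves?

The link between bisections and the SK model is due to Fu and Anderson~\cite{FA} and was proved by Dembo, Montanari and Sen~\cite{DMS}. Jagannath and Sen~\cite{JS} obtained a variational formula for extremal cuts with prescribed unequal sizes, in graphs with homogeneous degrees. Kawamoto and Kabashima~\cite{KK} studied the onset of partitioning for the spectral relaxation of modularity. There are also rigorous bounds on the maximum modularity of random graphs~\cite{MS,RS} and of graphs with given degrees~\cite{AKS}. Our question requires a comparison between the optimal cuts of all sizes. To our knowledge, these works do not provide it, nor do they show that the outcome depends on the degrees.

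We work with random graphs of mean degree $d$, where $\log n\ll d\ll n$, and finitely many degree classes. We find the exact replacement of Eq.~(\ref{old}) to order $d^{-1/2}$ (Theorem~\ref{t1}). We then prove that the first split is even for narrow degree distributions (Theorem~\ref{t2}) and uneven for sufficiently broad ones (Theorem~\ref{t3}), with explicit moment conditions in both cases. Degree heterogeneity therefore breaks the symmetry between the two parts. The proofs use the Parisi formula in a martingale form. Such forms were developed by Mourrat and collaborators~\cite{M,CGKLM}, and a closely related control problem appears in Ref.~\cite{AMS}. We derive the version that we need.

Section~\ref{sec2} contains the formula for the threshold and the two conditions. Section~\ref{sec3} applies them to scale-free graphs, and Section~\ref{sec4} discusses what remains open.

\section{The problem of the first split}\label{sec2}

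\subsection{Modularity of a random subgraph}

Fix finitely many weights $w>0$ with frequencies $p_w>0$. Brackets denote averages over these frequencies, and we set
\[
\av{w}=1,\qquad s=\av{w^{1/2}},\qquad \chi=\av{w^2}^{1/2}.
\]
Jensen's and H\"older's inequalities give $1/\chi\le s\le1$. The subgraph $\ms$ has $n$ vertices, of which $p_wn$ have weight $w$; we suppress integer parts. Vertices $i\ne j$ are linked independently with probability $dw_iw_j/n$~\cite{CL}, so the expected degree of $i$ is about $dw_i$. Throughout, $n\to\infty$ with $\log n\ll d\ll n$, and statements about the graph hold with probability tending to one. Constants may depend on the weight distribution.

Multiresolution modularity is
\[
Q_\lambda=\sum_A\Big[\frac{k_{in}^A}{2M}-\lambda\Big(\frac{k_A}{2M}\Big)^2\Big],
\]
where $k_A$ is the total degree of the part $A$ and $k^A_{in}$ is twice its number of internal edges. We take $\ms$ to be a component of the network. For a nonempty proper subset $A\subset\ms$, let $B=\ms\setminus A$, let $v(A)$ count the edges between $A$ and $B$, and put
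\[
\nu(A)=\frac{2M_\ms\,v(A)}{k_Ak_B},\qquad D(A)=\frac{\sqrt d}{2}\,[1-\nu(A)].
\]
Dividing $\ms$ into any number of parts changes modularity by
\begin{equation}\label{gain}
\sum_A\frac{k_Ak_B}{4M^2}\Big[\lambda-\frac{M}{M_\ms}\nu(A)\Big].
\end{equation}
Since $\nu(A)=\nu(B)$, some division is profitable if and only if $\lambda$ exceeds
\begin{equation}\label{l1}
\lambda_1=\frac{M}{M_\ms}\min_A\nu(A)=\frac{M}{M_\ms}\Big(1-\frac{2}{\sqrt d}\max_AD(A)\Big).
\end{equation}
This relation with the normalized cut $\nu$ is known~\cite{KK,VGW}. A bounded number of edges leaving $\ms$, as in Ref.~\cite{LF}, multiplies each $k_A$, and hence $\lambda_1$, by $1+O(1/d)$. This is below our accuracy.

We call any maximizer of $D$ a \emph{first split}. The weight fraction and the imbalance of $A$ are
\[
a(A)=\frac1n\sum_{i\in A}w_i,\qquad m(A)=1-2a(A).
\]
A split is \emph{even} if $m(A)\to0$, and \emph{uneven} if $|m(A)|$ stays above a positive constant. By Eq.~(\ref{deg}) below, an even split is one with $k_A\approx k_B$.

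\subsection{Cuts as spin configurations}

We first dispose of small sets. Let $|A|=bn\le n/2$, $L=\log(e/b)$ and $a=a(A)$, which is of the order of $b$. There are at most $e^{|A|L}$ sets of this size. So an estimate that fails with probability $O(e^{-3|A|L})$ for each set holds for all sets at once. Bernstein's inequality and $L\ll d$ give
\begin{equation}\label{deg}
k_A=dna+O(|A|\sqrt{dL}),\qquad 2M_\ms=dn+O(n\sqrt d).
\end{equation}
We also have
\[
k_{in}^A\le dna^2+O\big(|A|\sqrt{dbL}+|A|\log d\big).
\]
For $b\ge1/d$ this is again Bernstein's inequality. For $b<1/d$ the number of edges in $A$ has mean $\mu=O(db|A|)$, and it exceeds $t=4|A|\log d$ with probability at most $(e\mu/t)^t\le(db/e)^t\le e^{-3|A|L}$.

From $v(A)=k_A-k_{in}^A$ and Eq.~(\ref{deg}),
\begin{equation}\label{D}
D(A)=(1+o(1))\,\frac{k_{in}^A-k_A^2/2M_\ms}{2n\sqrt d\,a(1-a)} .
\end{equation}
Using $k_A^2/2M_\ms\ge2ak_A-2M_\ms a^2$, we obtain, uniformly in $A$,
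\begin{equation}\label{small}
D(A)\le C\sqrt{b\log(e/b)}+o(1).
\end{equation}

Next fix $\delta>0$ and let $\delta n\le|A|\le(1-\delta)n$. Put $\sigma_i=-1$ on $A$, $\sigma_i=1$ on $B$, $m=m(A)$, and
\begin{equation}\label{x}
x_i(A)=\frac{\sqrt{w_i}\,(\sigma_i-m)}{\sqrt{1-m^2}} .
\end{equation}
These coordinates are bounded, and $|x(A)|^2=n$. Let $\mathbf A$ be the adjacency matrix and $z=\mathbf 1_A-a\mathbf 1$. The numerator of Eq.~(\ref{D}) equals
\[
z^T\mathbf Az-(k_A-2M_\ms a)^2/2M_\ms=z^T\mathbf Az+O(n).
\]
Since $\sum_iw_iz_i=0$, the mean of $\mathbf A$ contributes only $O(d)$. Moreover $z_i=-x_i\sqrt{a(1-a)/w_i}$. Therefore
\begin{equation}\label{J}
D(A)=\frac{1+o(1)}{n}\sum_{i<j}J_{ij}x_ix_j+o(1),\qquad
J_{ij}=\frac{\mathbf A_{ij}-dw_iw_j/n}{\sqrt{dw_iw_j}} .
\end{equation}
The $J_{ij}$ are independent and centered, with variance $(1+O(d/n))/n$ and third absolute moment $O(1/(n\sqrt d))$.

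We replace them by Gaussians with Lindeberg's method. Let $\mathcal F$ be a deterministic family of such sets, and let $U(A)$ be deterministic numbers. The function
\[
\frac1{\beta n}\log\sum_{A\in\mathcal F}\exp\Big(\beta\sum_{i<j}J_{ij}x_ix_j-\beta nU(A)\Big)
\]
is within $(\log2)/\beta$ of the corresponding maximum. Its second and third derivatives in one $J_{ij}$ are $O(\beta/n)$ and $O(\beta^2/n)$. Replacing the $J_{ij}$ one at a time by Gaussians of variance $1/n$ thus changes its mean by $O(\beta d/n+\beta^2/\sqrt d)$. The maximum has variance $O(1/n)$ by the Efron--Stein inequality. The same comparison bounds the sums in Eq.~(\ref{J}) uniformly by $O(n)$, so the factor $1+o(1)$ can be dropped. Letting $\beta$ grow slowly, we find
\begin{equation}\label{univ}
\max_{A\in\mathcal F}\,[D(A)-U(A)]=\E\max_{A\in\mathcal F}\Big[\frac{H(x(A))}{n}-U(A)\Big]+o(1).
\end{equation}
Here $H(x)=(2n)^{-1/2}\sum_{i,j}G_{ij}x_ix_j$, with independent standard Gaussians $G_{ij}$. Its diagonal terms are negligible.

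\subsection{The Parisi functional and martingales}\label{parisi}

Let $\beta>0$, and let $\zeta$ be the distribution function of a probability measure on $[0,1]$. The Parisi equation on $[0,1]\times\mathbb R^K$ is
\begin{equation}\label{pde}
\partial_t\Phi+\tfrac12\big(\Delta\Phi+\beta\zeta(t)|\nabla\Phi|^2\big)=0 .
\end{equation}
For a finite set $\Sigma\subset\{x\in\mathbb R^K:|x|^2=K\}$, let $\Phi_\Sigma$ be the solution with $\Phi_\Sigma(1,y)=\beta^{-1}\log\sum_{x\in\Sigma}e^{\beta x\cdot y}$, and set
\[
\cP_\Sigma(\zeta)=\frac{\Phi_\Sigma(0,0)}K-\frac\beta2\int_0^1t\,\zeta(t)\,dt .
\]
We use two known results. The first is Guerra's bound~\cite{G,ASS}, which requires only that $|x|^2$ be constant. For $K=n$ and every $\zeta$,
\begin{equation}\label{guerra}
\frac1{\beta n}\E\log\sum_{x\in\Sigma}e^{\beta H(x)}\le\cP_\Sigma(\zeta).
\end{equation}
The second is the Parisi formula for a product of blocks. For fixed $K$ and $\Sigma$,
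\begin{equation}\label{block}
\lim_{n\to\infty}\frac1{\beta n}\E\log\sum_{x\in\Sigma^{n/K}}e^{\beta H(x)}=\inf_\zeta\cP_\Sigma(\zeta).
\end{equation}
For $\Sigma=\{\pm1\}$ this is due to Talagrand~\cite{T}, and for $\Sigma=\prod_i\{\pm\sqrt{w_i}\}$ to Panchenko~\cite{P}. In general it is the formula for convex vector spin glasses~\cite{C}, with covariance proportional to the squared trace of the overlap matrix. (The self-overlap correction of Ref.~\cite{C} is constant here, and matrix paths enter only through their trace. Overlaps above $1$ do not lower the infimum, by Minkowski's inequality for exponents at most $1$.)

Let $W$ be a Brownian motion and $u$ a bounded martingale in the same filtration. Put $Y=y+W_1+\beta\int_0^1\zeta u_t\,dt$. It\^o's formula gives $\Phi(0,y)\ge\E\Phi(1,Y)-\frac\beta2\int_0^1\zeta\,\E|u_t|^2dt$, as in Ref.~\cite{AC}. By the martingale property this reads
\begin{equation}\label{control}
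\Phi(0,y)\ge\E[u_1\cdot(y+W_1)]+\frac\beta2\int_0^1\zeta\,\E|u_t|^2dt+\E[\Phi(1,Y)-u_1\cdot Y].
\end{equation}
Equality holds for the martingale $u_t=\nabla\Phi(t,X_t)$, where $dX_t=\beta\zeta u_t\,dt+dW_t$ and $X_0=y$.

Let $\Phi_w$ solve Eq.~(\ref{pde}) in one dimension, with $\Phi_w(1,y)=\beta^{-1}\log2\cosh(\beta\sqrt w\,y)$. Up to scaling this is the SK solution, so the following facts are standard~\cite{AC,JT}. The function $\Phi_w$ is even and convex in $y$, has bounded derivatives in $y$ of all orders, and is continuous in $\zeta$. The optimal martingale satisfies $du_t=\partial_y^2\Phi_w(t,X_t)\,dW_t$. The derivative of $\Phi_w(0,y)$ in the direction $\tilde\zeta-\zeta$ is $\frac\beta2\int_0^1(\tilde\zeta-\zeta)\,\E u_t^2\,dt$.

We can now define the function that governs the threshold. Take one $[-1,1]$-valued martingale $(N^w_t)_{0\le t\le1}$ for each weight, in a filtration in which $W$ is a one-dimensional Brownian motion. Set
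\[
V=\av{\sqrt w\,\E[N_1^wW_1]},\qquad \Gamma(t)=\av{w\,\E(N^w_t)^2}.
\]
Note that $V\le s\,\E|W_1|=s\sqrt{2/\pi}$. For $|m|<1$, call the family an \emph{$m$-strategy} if $\av{w\,\E N_1^w}=m$ and
\begin{equation}\label{adm}
\int_t^1[1-\Gamma(r)]\,dr\le(1-m^2)\frac{(1-t)^2}{2}\qquad\text{for all }t\in[0,1].
\end{equation}
Define
\begin{equation}\label{F}
F(m)=\sup_{m\text{-strategies}}\frac{V}{\sqrt{1-m^2}},\qquad F_0=F(0),\qquad F_*=\sup_{|m|<1}F(m).
\end{equation}
The function $F$ is even. It is nonnegative, because a random sign of mean $m$, constant in time and independent of $W$, is an $m$-strategy.

To connect $F$ with the Parisi equation, put $\rho_m(t)=m^2+(1-m^2)t$ and
\[
\cP_m(\zeta,\ell)=\av{\Phi_w(0,\ell\sqrt w)}-m\ell-\frac\beta2\int_0^1\zeta\rho_m\,dt,
\qquad f(t)=\int_t^1(\Gamma-\rho_m)\,dr .
\]
Condition (\ref{adm}) says that $f\ge0$. Apply Eq.~(\ref{control}) with $u=\sqrt wN^w$. Its last term is nonnegative, so every family satisfies
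\begin{equation}\label{weak}
\cP_m(\zeta,\ell)\ge V+\ell\big(\av{w\,\E N_1^w}-m\big)+\frac\beta2\int f\,d\zeta .
\end{equation}
In particular $\cP_m\ge\sqrt{1-m^2}\,F(m)\ge0$.

For the converse let $(\zeta,\ell)$ minimize $\cP_m$. A minimizer exists by compactness, since $\Phi_w(0,y)\ge\sqrt w|y|$. Take the optimal martingales $N^w_t=\partial_y\Phi_w(t,X_t)/\sqrt w$, with $X_0=\ell\sqrt w$. Stationarity in $\ell$ gives $\av{w\,\E N^w_1}=m$. Optimality in $\zeta$ gives $\int f\,d\tilde\zeta\ge\int f\,d\zeta$ for all $\tilde\zeta$, that is,
\begin{equation}\label{supp}
f=\min_{[0,1]}f\quad\text{on the support of }d\zeta .
\end{equation}
Now Eq.~(\ref{control}) is an equality, and its last term is at most $(\log2)/\beta$. Hence
\[
0\le\min\cP_m\le V+\frac\beta2\min f+\frac{\log2}\beta .
\]
As $\min f\le f(1)=0$ and $V\le1$, for $\beta\ge1$ we get $V\ge\min\cP_m-(\log2)/\beta$ and $f\ge-4/\beta$.

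The small violation of Eq.~(\ref{adm}) can be repaired. Let $\delta^2=8/[\beta(1-m^2)]$, with $\beta$ so large that $\delta<1$. Compress the family into $[0,1-\delta]$ by Brownian scaling, which multiplies $V$ by $\sqrt{1-\delta}$. At time $1-\delta$ replace each $N^w$ by a random sign with the same conditional mean, and keep it constant afterwards. For $r=1-\delta-t\ge0$, the left side of Eq.~(\ref{adm}) is then at most
\[
\frac{1-m^2}{2}\Big(\frac{r^2}{1-\delta}+\delta^2\Big)\le\frac{1-m^2}2(r+\delta)^2 ,
\]
and for larger $t$ it vanishes. So the new family is an $m$-strategy, and
\begin{equation}\label{dual}
\sqrt{1-m^2}\,F(m)=\lim_{\beta\to\infty}\ \min_{\zeta,\ell}\cP_m(\zeta,\ell).
\end{equation}

We shall also need more general changes of time. The linear functional $\phi\mapsto\av{\sqrt w\,\E[N_1^w\int_0^1\phi\,dW]}$ on $L^2[0,1]$ has norm at most $s\sqrt{2/\pi}$. It is therefore represented by a function $g$ with
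\begin{equation}\label{g}
\int_0^1g\,dt=V,\qquad\|g\|_2\le s\sqrt{2/\pi}.
\end{equation}
Let $\theta$ be an absolutely continuous increasing bijection of $[0,1]$. Setting $\tilde N^w_{\theta(t)}=N^w_t$ and $\tilde W_{\theta(t)}=\int_0^t\sqrt{\theta'}\,dW$ produces a new family, with
\begin{equation}\label{time}
\tilde\Gamma(\theta(t))=\Gamma(t),\qquad\tilde V=\int_0^1g\sqrt{\theta'}\,dt .
\end{equation}

For example, take $N_t=\E[\operatorname{sign}W_1\mid W_t]$ in every class. Then $g\equiv s\sqrt{2/\pi}$ and, by Sheppard's formula, $\E N_t^2=\frac2\pi\arcsin t$. The choice $\theta(t)=\frac2\pi\arcsin t$ gives a centered martingale with
\begin{equation}\label{bass}
\E\tilde N_t^2=t,\qquad\E[\tilde N_1\tilde W_1]=\frac2\pi\int_0^1\frac{dt}{(1-t^2)^{1/4}}>0.7627 .
\end{equation}
When $w\equiv1$, Eqs.~(\ref{block}) and (\ref{dual}) give $F_0=P_*$. A $0$-strategy for that case can be used in every class of any other weight distribution. Thus
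\begin{equation}\label{F0}
0.7627\,s<P_*\,s\le F_0\le\sqrt{2/\pi}\;s .
\end{equation}

\subsection{The splitting threshold}

We show that $F(m)$ describes the best cut of imbalance $m$.

\emph{Upper bound.} Let $\Sigma=\{x(A):m(A)=m\}$ and $c=\sqrt{1-m^2}$. We use Eq.~(\ref{guerra}) at inverse temperature $c\beta$. The function $c\,\Phi_\Sigma$ then solves Eq.~(\ref{pde}) with coefficient $\beta\zeta$. Since $\sum_iw_i(\sigma_i-m)=0$, it is unchanged by the shift $y_i\to y_i+\ell'\sqrt{w_i}$, for any $\ell'$. Extending the sum over $\Sigma$ to all signs $\sigma$ bounds its terminal value by $\sum_i[\Phi_{w_i}(1,y_i)-m\sqrt{w_i}\,y_i]$. Write $\gamma(t)=\beta\int_t^1\zeta$. Substitution shows that the solution with this larger terminal value is
\[
\sum_i\Big[\Phi_{w_i}\big(t,y_i-m\sqrt{w_i}\,\gamma(t)\big)-m\sqrt{w_i}\,y_i+\tfrac12m^2w_i\gamma(t)\Big].
\]
Evaluate it at $t=0$ and $y_i=(\ell+m\gamma(0))\sqrt{w_i}$. The comparison principle gives $c\,\cP_\Sigma(\zeta)\le\cP_m(\zeta,\ell)$. By Eq.~(\ref{dual}),
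\[
\frac1n\E\max_{m(A)=m}H(x(A))\le F(m).
\]

There is also a cruder bound. Each $H(x(A))$ has variance $n/2$, and there are at most $e^{nh(b)}$ sets of size $bn$, where $h(b)=-b\log b-(1-b)\log(1-b)$. The expected maximum of $H/n$ over them is therefore at most $\sqrt{h(b)}$.

The pair $(m(A),|A|)$ takes polynomially many values, so Gaussian concentration makes both bounds hold simultaneously up to $o(1)$. Equation (\ref{univ}), with $U$ their minimum, transfers them to all splits with both sides of size at least $\delta n$. The other splits are covered by Eq.~(\ref{small}), because $U\ge0$ and $\delta$ is arbitrary. Hence, uniformly in $A$,
\begin{equation}\label{upper}
D(A)\le\min\Big\{F(m(A)),\sqrt{h(|A|/n)}\Big\}+o(1).
\end{equation}

\emph{Lower bound.} Fix an $m$-strategy. After a final randomization we may assume that $N_1^w=\pm1$. Divide $\ms$ into blocks of $K$ vertices, each with $p_wK$ vertices of weight $w$. Let $\Sigma\subset\mathbb R^K$ consist of the vectors (\ref{x}) whose signs have average $\E N_1^w$ in class $w$. Every element of $\Sigma^{n/K}$ is then $x(A)$ for a set with $m(A)=m$. Rounding the block composition moves these vectors by $O(\sqrt{n/K})$. The matrix of $H$ has bounded norm, so this changes $H/n$ by $O(K^{-1/2})$, which vanishes in the limit taken below.

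Give the sites of a block independent copies $(N^i,W^i)$ of the processes of their class, and put $u_i=\sqrt{w_i}(N^i-m)/c$. Then
\[
\frac{\E[u_1\cdot W_1]}K=\frac Vc,\qquad\frac{\E|u_t|^2}K-t=\frac{\Gamma(t)-\rho_m(t)}{c^2},
\]
where the subscripts in this display denote time. On average, $O(\sqrt K)$ sign flips bring the terminal value of $u$ into $\Sigma$. Also $\E|Y|^2\le(1+\beta)^2K$ for $y=0$. By the Cauchy--Schwarz inequality, the last term of Eq.~(\ref{control}) is at least $-C(1+\beta)K^{3/4}$. Since $f\ge0$, we get
\[
\cP_\Sigma(\zeta)\ge V/c-C(1+\beta)K^{-1/4}\qquad\text{for every }\zeta .
\]
The maximum of $H/n$ is within $(\log2)/\beta$ of the free energy. We apply Eqs.~(\ref{block}) and (\ref{univ}), and let $n$, $K$ and $\beta$ tend to infinity in this order. Together with Eq.~(\ref{l1}), this proves the following.

\begin{theorem}\label{t1}
For every fixed weight distribution with finitely many values, and for $\log n\ll d\ll n$,
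\[
\lambda_1=\frac{M}{M_\ms}\Big(1-\frac{2F_*+o(1)}{\sqrt d}\Big),
\]
with $F_*$ given by Eq.~(\ref{F}). All splits obey Eq.~(\ref{upper}). For each fixed $m\in(-1,1)$, some split has $m(A)=m+o(1)$ and $D(A)\ge F(m)-o(1)$.
\end{theorem}

Equation (\ref{old}) amounts to replacing $F_*$ by $P_*s$. By Eq.~(\ref{F0}), $P_*s$ is always within $5\%$ of $F_0$. The main issue is therefore whether $F_*=F_0$.

\subsection{Condition for an even split}

We bound $F(m)$ in two ways, one useful for small $m$ and one for large $m$.

The first bound limits the susceptibility of the spin glass. For the SK model it corresponds to the prediction that the zero-field susceptibility equals $1$ in the glassy phase~\cite{Tou}. The functional $\cP_0$ is even and convex in $\ell$, so it has a minimizer $(\zeta,0)$. The associated martingales have $\Gamma(0)=0$ and $\Gamma'(t)=\av{\E\,\partial_y^2\Phi_w(t,X_t)^2}$. We claim that
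\begin{equation}\label{AT}
\Gamma'(0)=\av{\partial_y^2\Phi_w(0,0)^2}\le1 .
\end{equation}
This is a stability condition of de Almeida--Thouless type; compare Proposition 1.1 of Ref.~\cite{JT}.

To prove it, let $q$ be the smallest point in the support of $d\zeta$. On $[0,q]$ we have $X=W$ and $\partial_y^2\Phi_w(t,W_t)$ is a martingale, so $\Gamma'$ is nondecreasing there. Suppose $\Gamma'(0)>1$. Then $\Gamma(t)>t$ on $(0,q]$, which forces $q<1$ because $\Gamma\le1$. The inequality $\Gamma(t)>t$ also holds just to the right of $q$, including when $q=0$. So $f$ decreases there, contrary to Eq.~(\ref{supp}).

Next, $\omega=\partial_y^3\Phi_w$ solves the linear equation
\[
\partial_t\omega+\tfrac12\partial_y^2\omega+\beta\zeta\,\partial_y\Phi_w\,\partial_y\omega+3\beta\zeta\,\partial_y^2\Phi_w\,\omega=0,
\]
whose coefficients are bounded. It vanishes at $y=0$, and at $t=1$ it is nonpositive for $y\ge0$. The Feynman--Kac formula on the half-line gives $\omega\le0$ for $y\ge0$, an analogue of the Griffiths--Hurst--Sherman inequality. Thus $\partial_y^2\Phi_w(0,y)\le\partial_y^2\Phi_w(0,0)$ for all $y$. By Eq.~(\ref{AT}) and the Cauchy--Schwarz inequality,
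\[
\av{\Phi_w(0,\ell\sqrt w)-\Phi_w(0,0)}\le\tfrac12\ell^2\av{w\,\partial_y^2\Phi_w(0,0)}\le\tfrac12\chi\ell^2 .
\]
Since $\rho_m\ge\rho_0$, we have $\cP_m(\zeta,\ell)\le\min\cP_0+\frac12\chi\ell^2-m\ell$. Taking $\ell=m/\chi$ and $\beta\to\infty$ yields
\begin{equation}\label{b1}
F(m)\le\frac{F_0-m^2/(2\chi)}{\sqrt{1-m^2}} .
\end{equation}
With Theorem~\ref{t1}, this shows in particular that the best even split has $D=F_0+o(1)$.

For the second bound take an $m$-strategy and write $\E N_1^w=1-2a_w$, so that $\av{wa_w}=(1-m)/2$. Let $\varphi$ be the standard Gaussian density, $T(z)=\int_z^\infty\varphi$, and define $z_w$ by $T(z_w)=a_w$. Among variables in $[-1,1]$ with the given mean, a threshold function of $W_1$ has the largest correlation with $W_1$. Hence $\E[N_1^wW_1]\le2\varphi(z_w)$.

We have $\varphi^2/T\le0.41$. Indeed, the logarithmic derivative $\varphi/T-2z$ is decreasing. It is positive at $0$ and negative at $0.62$, where $\varphi/T<1.231$. At its zero, $\varphi^2/T=2z\varphi(z)\le1.24\,\varphi(0.62)<0.41$. It follows that $V\le2\sqrt{0.41}\,\av{\sqrt{wa_w}}\le\sqrt{0.82(1-m)}$, that is,
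\begin{equation}\label{b2}
F(m)\le\sqrt{\frac{0.82}{1+m}} .
\end{equation}

Now assume $\av{w^2}\le5/4$. Then $2\chi\le\sqrt5$, and Eq.~(\ref{F0}) gives $0.68\le F_0\le0.8$. Suppose that at some $m\in(0,1)$ neither bound were below $F_0$. Equation (\ref{b1}) would give $\sqrt{1-m^2}\le2\chi F_0-1$, and Eq.~(\ref{b2}) would give $m\le0.82/F_0^2-1$. Therefore
\[
1\le\big(\sqrt5F_0-1\big)^2+\big(0.82/F_0^2-1\big)^2 .
\]
The right side is convex on $[0.68,0.8]$, and its values at the endpoints are below $0.88$ and $0.71$. This is a contradiction. Both bounds are continuous, and the second is below $0.68$ near $m=1$. Hence
\begin{equation}\label{gap}
\sup_{|m|\ge\epsilon}F(m)<F_0\qquad\text{for every }\epsilon\in(0,1).
\end{equation}
By Theorem~\ref{t1}, every first split is even.

We can also identify the optimal partition just above the threshold. Write
\begin{equation}\label{lam}
\lambda=\frac M{M_\ms}\Big(1-\frac{2\xi}{\sqrt d}\Big),
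\end{equation}
and fix $\xi$ strictly between $\xi_0=\sup_{|m|\ge1/3}F(m)$ and $F_0$. An optimal partition divides $\ms$, and none of its parts $A$ gains by merging with another part. Summing these conditions over the other parts gives $D(A)\ge\xi$. By Eq.~(\ref{upper}), each part has $a(A)>1/3$, so there are exactly two. Their gain (\ref{gain}) is proportional to $(1-m^2)(D(A)-\xi)+o(1)$. A first split achieves $F_0-\xi-o(1)$ and $D(A)\le F_0+o(1)$, so $m=o(1)$. We have proved:

\begin{theorem}\label{t2}
In the setting of Theorem~\ref{t1}, suppose that $\av{w^2}\le5/4$. Then $F_*=F_0$ and every first split is even. For each fixed $\xi$ in the nonempty interval $(\xi_0,F_0)$, every optimal partition of $\ms$ at the resolution (\ref{lam}) is an even split into exactly two parts.
\end{theorem}

\subsection{Condition for an uneven split}

The factor $1/\sqrt{1-m^2}$ in Eq.~(\ref{F}) favors imbalance. Against it stand two costs: the constraint (\ref{adm}) becomes tighter, and the martingales must have a nonzero mean. We bound each cost to order $m^2$.

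For the first, take a $0$-strategy with $V$ arbitrarily close to $F_0$, and $V\ge0.7627s$. By Eq.~(\ref{g}),
\[
\|g-V\|_2^2=\|g\|_2^2-V^2\le\Big(\frac{2/\pi}{0.7627^2}-1\Big)V^2\le(0.31\,V)^2 .
\]
So $g$ is nearly constant, and a change of time costs little. Let $\eta=(1-m^2)/(1+m^2)$ and $\theta(t)=1-(1-t)^\eta$. Since $\theta'$ is nondecreasing, its restriction to $[t,1]$ is a positive mixture of indicators of intervals $[r,1]$. Condition (\ref{adm}) for the $0$-strategy therefore gives
\[
\int_{\theta(t)}^1(1-\tilde\Gamma)=\int_t^1(1-\Gamma)\,\theta'\le\int_t^1(1-r)\,\theta'(r)\,dr=\frac{1-m^2}2(1-t)^{1+\eta}\le\frac{1-m^2}2\,[1-\theta(t)]^2 .
\]
The new family thus satisfies Eq.~(\ref{adm}) for $m$, although its mean is still zero. The function $\sqrt{\theta'}$ has norm $1$ and integral $\sqrt{1-m^4}$, so it lies at distance $m^2$ from its mean. Equation (\ref{time}) gives $\tilde V\ge V(\sqrt{1-m^4}-0.31m^2)$. At $\ell=0$ the mean of the family does not enter Eq.~(\ref{weak}). Hence, for every $\zeta$,
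\begin{equation}\label{cost1}
\cP_m(\zeta,0)\ge F_0\big(\sqrt{1-m^4}-0.31\,m^2\big).
\end{equation}

For the second cost we compare with the heat equation. For $y\ge0$,
\[
\big(\partial_t+\tfrac12\partial_y^2\big)\partial_y\Phi_w=-\beta\zeta\,\partial_y\Phi_w\,\partial_y^2\Phi_w\le0,
\]
and $\partial_y\Phi_w$ vanishes at $y=0$. By the maximum principle on the half-line, $\partial_y\Phi_w(0,y)\ge\partial_y\E\Phi_w(1,y+W_1)$. Integrating in $y$, we get for every $\zeta$
\begin{equation}\label{cost2}
\av{\Phi_w(0,\ell\sqrt w)-\Phi_w(0,0)}\ge\psi(\ell)-\frac{\log2}\beta,\qquad
\psi(\ell)=\big\langle\sqrt w\,\E\big(|W_1+\ell\sqrt w|-|W_1|\big)\big\rangle .
\end{equation}
The function $\psi$ is smooth, even and convex, with $\psi''(0)=\sqrt{2/\pi}\,\av{w^{3/2}}$. So $\min_\ell[\psi(\ell)-m\ell]=-m^2/(2\psi''(0))+o(m^2)$.

Adding Eqs.~(\ref{cost1}) and (\ref{cost2}) and using Eq.~(\ref{dual}), we obtain, as $m\to0$,
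\[
F(m)\ge F_0+\frac{m^2}2\Big[0.38\,F_0-\frac{\sqrt{\pi/2}}{\av{w^{3/2}}}\Big]+o(m^2).
\]
By Eq.~(\ref{F0}) the bracket is positive when $s\av{w^{3/2}}\ge9/2$, because $0.38\times0.7627\times4.5>1.30>\sqrt{\pi/2}$. In that case $F_*>F_0$. Equations (\ref{upper}) and (\ref{b1}) then bound the imbalance of a first split from below.

\begin{theorem}\label{t3}
In the setting of Theorem~\ref{t1}, suppose that $\av{w^{1/2}}\av{w^{3/2}}\ge9/2$. Then $F_*>F_0$, and every first split is uneven, with $m(A)^2\ge1-(F_0/F_*)^2-o(1)$.
\end{theorem}

Under this condition, for $F_0<\xi<F_*$ in Eq.~(\ref{lam}), modularity breaks the cluster although every even split would lower it.

\section{Application to scale-free graphs}\label{sec3}

Let the weights be $w_j\propto j$, with frequencies $p_j\propto j^{-\tau}$, for $j=1,\dots,R$. The cutoff $R$ is the ratio of the largest expected degree to the smallest. It is held fixed as $n\to\infty$, and we then take it large. With $Z(t)=\sum_{j\le R}j^{-t}$,
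\[
\av{w^2}=\frac{Z(\tau)Z(\tau-2)}{Z(\tau-1)^2},\qquad
\av{w^{1/2}}\av{w^{3/2}}=\frac{Z(\tau-\frac12)Z(\tau-\frac32)}{Z(\tau-1)^2}.
\]
For $\tau=4$ the first ratio tends to $1.232\ldots<5/4$ as $R\to\infty$. Its limit decreases with $\tau$: by Euler's product, its logarithm has the form $\sum_jc_j(j-1)^2j^{-\tau}$ with $c_j\ge0$. So Theorem~\ref{t2} applies for $\tau\ge4$. For $2<\tau\le5/2$ the second ratio diverges, and Theorem~\ref{t3} applies.

For $1<\tau\le2$ the effect is much stronger. Take $N^w\equiv1$ in all classes but the lowest, and use the martingale (\ref{bass}) in the lowest. The mean is $m=1-p_1w_1$, and
\[
1-\Gamma(t)=(1-m)(1-t)\le(1-m^2)(1-t).
\]
This is an $m$-strategy. Since $1-m^2\le2p_1w_1$,
\begin{equation}\label{peel}
F_*\ge\frac{0.7627\,p_1\sqrt{w_1}}{\sqrt{2p_1w_1}}>\frac{\sqrt{p_1}}2,\qquad p_1=\frac1{Z(\tau)}\ge\frac{\tau-1}\tau .
\end{equation}
The bound is uniform in $R$.

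On the other hand, $s\to0$ as $R\to\infty$. To see this, fix $j_0$. The Cauchy--Schwarz inequality gives $s\le\sqrt{w_{j_0}}+(\sum_{j>j_0}p_j)^{1/2}$. The first term tends to zero because the mean of $j$ diverges, and the second is uniformly small for large $j_0$. By Eq.~(\ref{F0}), $F_*/F_0\to\infty$.

Finally, let $A$ be the side of a first split with the smaller weight. Equations (\ref{upper}) and (\ref{peel}), with $F(m)\le s\sqrt{2/\pi}/\sqrt{1-m^2}$, give
\[
a(A)\le\frac{1-m(A)^2}2\le\frac{4s^2}{\pi p_1},\qquad h(|A|/n)\ge\frac{p_1}4 .
\]
We collect these conclusions.

\begin{theorem}\label{t4}
Consider the power law above, with $\log n\ll d\ll n$ and a fixed cutoff $R\ge R_0(\tau)$. Every first split is even if $\tau\ge4$, and uneven if $1<\tau\le5/2$. If $1<\tau\le2$, then $F_*/F_0\to\infty$ as $R\to\infty$. In that case the lighter side of a first split has a fraction of the total degree that tends to zero as $R\to\infty$, while its fraction of the vertices is bounded below independently of $R$.
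\end{theorem}

For $\tau=2$, the exponent used in the simulations of Ref.~\cite{LF}, $s^2$ is of order $1/\log R$. Since $F_*\le\sqrt{0.82}$ by Eq.~(\ref{b2}), the correction term in Eq.~(\ref{old}) is too small by a factor of order $\sqrt{\log R}$.

Those simulations supported $k_A\approx k_B$, and we do not contradict them. They used mean degrees $10$ and $20$, far from our limit. Moreover, the best bipartition is uneven only near the onset of splitting. At the resolution (\ref{lam}), put $c=\sqrt{1-m^2}$. By Eq.~(\ref{b1}), the gain $c^2(D(A)-\xi)$ of a bipartition is at most $cF_0-c^2\xi+o(1)$. For fixed $\xi\le F_0/2$ this bound increases strictly on $0\le c\le1$, and an even split attains it at $c=1$. So for such resolutions the best bipartition is even, whatever the weight distribution.

\section{Conclusions}\label{sec4}

We have determined, to order $d^{-1/2}$, the resolution at which modularity first breaks a random cluster of large mean degree with finitely many degree classes. The cluster breaks in halves when its degrees are narrowly distributed. When they are sufficiently broad it breaks earlier, into unequal parts.

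This reinforces the conclusion of Ref.~\cite{LF}. The cut coefficient $\alpha_\ms$ that enters its criterion should be $\frac12-F_*/\sqrt d$ to this order. Since $F_*\ge P_*s$, the true range of safe resolutions is never wider, at this accuracy, than Eq.~(\ref{old}) suggests. For Erd\H{o}s--R\'enyi clusters Eq.~(\ref{old}) is exact to the same order.

Our two moment conditions do not meet. Theorem~\ref{t1} reduces the remaining cases to the maximization of $F$, but we have not located the change of behavior between $\tau=5/2$ and $\tau=4$. Nor have we determined whether the imbalance sets in continuously. Cutoffs that grow with $n$, and bounded mean degrees, are also outside our results.

\begin{thebibliography}{99}
\bibitem{F10} S. Fortunato, Phys. Rep. \textbf{486}, 75 (2010).
\bibitem{NG} M. E. J. Newman and M. Girvan, Phys. Rev. E \textbf{69}, 026113 (2004).
\bibitem{RB06} J. Reichardt and S. Bornholdt, Phys. Rev. E \textbf{74}, 016110 (2006).
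\bibitem{FB} S. Fortunato and M. Barth\'elemy, Proc. Natl. Acad. Sci. USA \textbf{104}, 36 (2007).
\bibitem{LF} A. Lancichinetti and S. Fortunato, \emph{Limits of modularity maximization in community detection}, Phys. Rev. E \textbf{84}, 066122 (2011).
\bibitem{RB07} J. Reichardt and S. Bornholdt, Phys. Rev. E \textbf{76}, 015102(R) (2007).
\bibitem{FA} Y. Fu and P. W. Anderson, J. Phys. A \textbf{19}, 1605 (1986).
\bibitem{DMS} A. Dembo, A. Montanari, and S. Sen, Ann. Probab. \textbf{45}, 1190 (2017).
\bibitem{JS} A. Jagannath and S. Sen, \emph{On the unbalanced cut problem and the generalized Sherrington--Kirkpatrick model}, Ann. Inst. Henri Poincar\'e D \textbf{8}, 35 (2021).
\bibitem{KK} T. Kawamoto and Y. Kabashima, \emph{Detectability of the spectral method for sparse graph partitioning}, arXiv:1509.06484.
\bibitem{MS} C. McDiarmid and F. Skerman, \emph{Modularity of Erd\H{o}s--R\'enyi random graphs}, arXiv:1808.02243.
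\bibitem{RS} K. Rybarczyk and M. Sulkowska, \emph{New bounds on the modularity of $G(n,p)$}, arXiv:2504.16254.
\bibitem{AKS} V. Agdur, N. Kam\v{c}ev, and F. Skerman, \emph{Universal lower bound for community structure of sparse graphs}, arXiv:2307.07271.
\bibitem{M} J.-C. Mourrat, \emph{Un-inverting the Parisi formula}, arXiv:2308.10715.
\bibitem{CGKLM} H.-B. Chen, A. Guionnet, J. Ko, B. Lacroix-A-Chez-Toine, and J.-C. Mourrat, \emph{One-sided large deviations for the ground-state energy of spin glasses}, arXiv:2603.06368.
\bibitem{AMS} A. El Alaoui, A. Montanari, and M. Sellke, Ann. Probab. \textbf{49}, 2922 (2021).
\bibitem{CL} F. Chung and L. Lu, Ann. Comb. \textbf{6}, 125 (2002).
\bibitem{VGW} N. Veldt, D. F. Gleich, and A. Wirth, \emph{A correlation clustering framework for community detection}, in Proceedings of the 2018 World Wide Web Conference, p.~439.
\bibitem{G} F. Guerra, Commun. Math. Phys. \textbf{233}, 1 (2003).
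\bibitem{ASS} M. Aizenman, R. Sims, and S. L. Starr, Phys. Rev. B \textbf{68}, 214403 (2003).
\bibitem{T} M. Talagrand, Ann. Math. \textbf{163}, 221 (2006).
\bibitem{P} D. Panchenko, Ann. Probab. \textbf{43}, 3494 (2015).
\bibitem{C} H.-B. Chen, \emph{Self-overlap correction simplifies the Parisi formula for vector spins}, Electron. J. Probab. \textbf{28} (2023).
\bibitem{AC} A. Auffinger and W.-K. Chen, Commun. Math. Phys. \textbf{335}, 1429 (2015).
\bibitem{JT} A. Jagannath and I. Tobasco, \emph{Some properties of the phase diagram for mixed $p$-spin glasses}, Probab. Theory Relat. Fields \textbf{167}, 615 (2017), Lemma 3.2 and Sec.~8.
\bibitem{Tou} G. Toulouse, J. Physique Lett. \textbf{41}, 447 (1980).
\end{thebibliography}

\end{document}
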